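# Optimal Feedback from Losses in a Random-Walk Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the random-walk model of a network node can be controlled by a sender who observes nothing but its losses. The sender learns of each loss without delay and picks the arrival probability from a fixed interval around the critical value, an interval that does not allow the noise to be cancelled. For buffer capacity $L\to\infty$, the least combined rate of losses and idle intervals over all protocols is $(2\kappa\sigma^2/L^2)[\ln(L/2\kappa)+1+o(1)]$, with explicit $\kappa$ and $\sigma$. Without feedback it is of order $1/L$. More generally, we find the least idle rate, including its prefactor, for loss budgets much larger than $L^{-2}$ and at most of order $L^{-11/6}$. The optimum is asymptotically attained by draining half of the buffer after each loss and refilling it linearly. Under every protocol that meets such a budget with an idle rate of the optimal order, almost all time is spent in loss-free gaps of nearly equal length.

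---

Traffic in many networks is regulated by agents who cannot see the congestion they cause. The best known example is the Internet, where a source raises its load until a packet is lost and then backs off [1]. This sawtooth has been justified by its convergence to a fair allocation [2], analyzed in deterministic fluid models [3], and compared with other ways of searching for an unknown bandwidth [4]. In those settings the difficulty is not the diffusion of the queue itself.

That diffusion is the subject of the model of Yurkevich, Lerner, Stepanenko and Constantinou [5], in which the queue at one node is a random walk between an empty and a full buffer. At the critical arrival rate the loss rate is of order $1/L$, its variance-to-mean ratio grows like $2L/3$, and losses have power-law correlations in time. The same authors later argued that such fluctuations can make feedback overreact [6]. But correlations also mean that past losses carry information about future ones. This suggests a question: what is the most that any feedback from the losses can achieve?

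The closest work we know of is that of Lin and Ross [7] and Honhon and Seshadri [8]. They considered admission to a queue by a controller who is told only of overflows. Their results are an optimal policy for a single server with no waiting room, and heuristics and computable bounds for larger systems. De Bruyne, Randon-Furling and Redner [9] optimized a constant drift for a diffusion that is reset on reaching a boundary. We are not aware of a determination of the large-buffer optimum over all history-dependent controls.

In this Letter we find that optimum for the model of Ref. [5]. The performance of a sawtooth follows from a martingale calculation. The main work is to show that no other protocol does better, even in the prefactor of the exponentially small idle rate.

The queue length $\ell_n\in\{0,\dots,L\}$ is driven by steps $\xi_n=\pm1$, with $\xi_n=1$ (an arrival) having probability $p_n$. An up step at $L$ is a *loss*, and a down step at $0$ is *idle*. Neither changes the queue. If $\mathcal L_N$ and $\mathcal I_N$ count these events in the first $N$ steps, then

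$$\ell_N=\ell_0+\sum_{n\le N}\xi_n-\mathcal L_N+\mathcal I_N. \tag{1}$$

In Ref. [5] the probability $p_n$ is constant. Here a *protocol* chooses the drift

$$u_n=2p_n-1\in[-\alpha,\beta],\qquad 0<\alpha,\beta\le1,\quad\alpha\beta<1,$$

as any function of $n$, of the times of the losses before step $n$, and of private randomness. It may depend on $L$. It sees neither the queue, nor the individual arrivals, nor the idle steps. The quantities of interest are the loss and idle rates,

$$r=\limsup_{N\to\infty}\frac{\langle\mathcal L_N\rangle}{N},\qquad s=\limsup_{N\to\infty}\frac{\langle\mathcal I_N\rangle}{N}.$$

Two constants enter the answer:

$$\sigma^2=1-\alpha\beta,\qquad \kappa=\frac{1+\alpha}{2\alpha}.$$

The first is the least variance per step compatible with zero average drift. Indeed, $(u+\alpha)(\beta-u)\ge0$ gives

$$1-u^2\ge\sigma^2-(\beta-\alpha)u, \tag{2}$$

with equality at $u=-\alpha$ and $u=\beta$. The second is the mean size of a burst of losses under the strongest braking: a walk with drift $-\alpha$ never exceeds its starting point with probability $1/\kappa$.

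Without feedback one cannot improve on the order $1/L$ found at $p=1/2$. For deterministic $u_n$, write $\ell_{n-1}+\xi_n=\ell_n+\delta_n$, where $|\delta_n|$ indicates a loss or an idle step. Taking variances gives

$$\operatorname{Var}\ell_{n-1}+1-u_n^2\le\operatorname{Var}\ell_n+(2L+1)\langle|\delta_n|\rangle .$$

Summing and using Eqs. (1) and (2), we get $r+s\ge\sigma^2/(2L+2)$.

To state the results with feedback, let $h=h(L)$ satisfy

$$h\to\infty,\qquad h\le L^{1/6},\qquad\text{and put}\quad T=\frac{L^2}{2\sigma^2h}.$$

All asymptotics refer to $L\to\infty$ with $\alpha,\beta$ fixed. They are uniform over protocols, initial states and time horizons. The letters $c,C$ denote positive constants.

**Theorem 1.** *Every protocol with $r\le\kappa/T$ has*

$$s\ge(1-o(1))\,\frac{\sigma^2}{L}\,e^{-h}.$$

The *sawtooth* with parameter $\theta\in(0,1)$ has two phases and restarts after every loss. First it uses $u=-\alpha$ for $\lceil(1-\theta)L/\alpha\rceil$ steps, which drains the queue to about $\theta L$. Then it refills the buffer with average drift $d=(1-\theta)L/T$. To do so it uses $u=\beta$ when the sum of the preceding $j$ drifts of this phase is less than $dj$, and $u=-\alpha$ otherwise. That sum therefore stays within $O(1)$ of $dj$.

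**Theorem 2.** *For fixed $\theta$ the sawtooth has*

$$r=\frac{\kappa}{T}\,[1+o(1/h)],\qquad s=(1+o(1))\,\frac{\sigma^2}{2(1-\theta)L}\,e^{-4\theta(1-\theta)h}.$$

*Its compressibility $\chi_\infty=\lim_{N}\operatorname{Var}\mathcal L_N/\langle\mathcal L_N\rangle$ tends to $\kappa-1$.*

Thus $\theta=1/2$ attains the bound of Theorem 1, after changing $h$ by $o(1)$ to meet the budget exactly. Any other fixed $\theta$ has a worse exponent. The divergence of the compressibility found in Ref. [5] is removed.

To minimize $r+s$, put $h_0=\ln(L/2\kappa)$. In units of $2\kappa\sigma^2/L^2$ the loss budget is $h$ and the idle bound is $(1-o(1))e^{h_0-h}$. Protocols with $r>2h_0$ in these units are not competitive. Neither are those with $r<h_0/2$, by Theorem 1 at $h=h_0/2$. In between, $h+(1-o(1))e^{h_0-h}\ge h_0+1-o(1)$, with equality at $h=h_0$. Hence

$$\inf_{\text{protocols}}(r+s)=\frac{2\kappa\sigma^2}{L^2}\Big[\ln\frac{L}{2\kappa}+1+o(1)\Big]. \tag{3}$$

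The rhythm of the sawtooth is also forced. Cut the first $N$ steps after each loss, and call the pieces *gaps*.

**Theorem 3.** *Suppose that $r\le\kappa/T$ and $s=O(e^{-h}/L)$, and fix $\varepsilon\in(0,1)$. Then the expected fraction of time spent in gaps of length outside $[(1-\varepsilon)T,(1+\varepsilon)T]$ tends to zero, taking first $\limsup_{N\to\infty}$ and then $L\to\infty$.*

The proofs start from the fact that a sender learns nothing during a gap except that it has not ended. Conditionally on the past and on the private randomness, the drifts up to the next loss therefore follow a deterministic sequence, which we call a *schedule*. For a schedule and an initial state $\ell_0$, define the free walk, its mean and its variance by

$$X_n=\ell_0+\sum_{j\le n}\xi_j=m_n+W_n,\qquad m_n=\ell_0+\sum_{j\le n}u_j,\qquad v_n=\sum_{j\le n}(1-u_j^2).$$

Let $\tau$ be the step of the first loss and $J_n$ the number of idle steps up to $n$. Then

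$$\ell_n=X_n+J_n,\quad J_n=\max_{j\le n}(-X_j)^+\quad(n<\tau),\qquad X_\tau=L+1-J_\tau. \tag{4}$$

The event $\{\tau>n\}$ is decreasing in the variables $\xi_j$. Comparison with the schedule $u\equiv-\alpha$ and Hoeffding's inequality give

$$P(\tau>L)\le\kappa^{-1}+e^{-cL}\qquad\text{if }\ell_0=L. \tag{5}$$

*Proof of Theorem 2.* Put $\lambda=2d/\sigma^2=4(1-\theta)h/L$. Suppose that the second phase starts from queue length $x$, and count steps from that moment. Let $\tau'$ be its duration and $J'$ its number of idle steps. Since $m_n=x+dn+O(1)$, the variable $\tau'$ has exponential tails, and Eq. (4) gives

$$d\tau'=L-x-J'-W_{\tau'}+O(1). \tag{6}$$

For $\mu=O(d)$, the equality case of Eq. (2) yields

$$\Lambda_n\equiv\sum_{j\le n}\ln\langle e^{-\mu\xi_j}\rangle=n\Big[-\mu d+\frac{\sigma^2\mu^2}{2}+O(d^3)\Big]+O(d).$$

Take $\mu_\pm=\lambda(1\pm Cd)$ with $C$ large enough. Then for all $n$ we have $\Lambda_n\le O(d)$ at $\mu_-$ and $\Lambda_n\ge-O(d)$ at $\mu_+$. An idle step returns the queue from $-1$ to $0$, so

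$$e^{-\mu(X_n+J_n)-\Lambda_n}+(e^\mu-1)\sum_{j\le n,\ j\text{ idle}}e^{-\Lambda_j},$$

stopped at $\tau'$, is a martingale. At $\mu_-$ we discard the first term. At $\mu_+$ that term is bounded, and we apply optional stopping. Since $d^2L\to0$, the two estimates give

$$(1-o(1))e^{-\lambda x}-2e^{-\lambda L}\le\lambda\langle J'\rangle\le(1+o(1))e^{-\lambda x}.$$

The maximal inequality for $e^{-\mu_-X_n-\Lambda_n}$ gives $P(J'\ge y)\le2e^{-\mu_-y}$, so $\langle J'^2\rangle=o(L^2)$. Also $\langle W_{\tau'}\rangle=0$ and $\langle W_{\tau'}^2\rangle\le\langle\tau'\rangle$. Equation (6) now shows that $\langle\tau'^2\rangle=O(T^2)$ for every $x$. For $x=\theta L+O(L^{2/3})$ we obtain

$$\langle\tau'\rangle=T[1+o(1/h)],\qquad\langle\tau'^2\rangle\sim T^2,\qquad\langle J'\rangle\sim\lambda^{-1}e^{-\lambda\theta L}.$$

The first phase lasts $O(L)=o(T/h)$ steps. Outside an event of probability $e^{-cL^{1/3}}$, its free walk stays within $L^{2/3}$ of the mean. It then has no idle steps and, if there is no loss, ends at $\theta L+O(L^{2/3})$. It is completed without a loss with probability $\kappa^{-1}+O(e^{-cL^{1/3}})$.

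For a whole gap, the three averages above are therefore divided by $\kappa$, with the same accuracy. Successive gaps are independent and identically distributed, so renewal theory gives $r=1/\langle\tau\rangle$, $s=\langle J_\tau\rangle/\langle\tau\rangle$ and $\chi_\infty=\operatorname{Var}\tau/\langle\tau\rangle^2$. ∎

We turn to the lower bound, beginning with its Brownian counterpart. A standard Brownian motion $B$ is steered through a strip of width $2h$ by a deterministic curve $g$. The claim is that the line $g(t)=h+t/2$ is asymptotically the best curve.

The method is the usual one of bounding a supremum by its value at the maximizer of the unperturbed problem. It works here because, for this line, the maximizers relevant to the two walls have the same law given their height. Comparing with an arbitrary curve then reduces to an optimization at each time separately.

Put

$$w=\sqrt h\,\ln h,\qquad K=\ln^3h,\qquad t_0=h^{3/4}.$$

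**Lemma 1.** *Let $H\le2h+w$, and let $g\le2h+w/8$ be a step function on $[0,H)$. Define*

$$\Theta=H\wedge\inf\{t:g(t)+B_t>2h\},\qquad\zeta=H\wedge\inf\{t\ge t_0:B_t\ge-w\},$$

$$\Gamma=\min\Big\{2K,\ \sup_{t<\zeta}\,(-g(t)-B_t)^+\Big\}.$$

*If $\gamma=1-o(1)$, then uniformly in $g$ and $H$,*

$$\langle\Theta\rangle-2\gamma e^h\langle\Gamma\rangle\le2h-2+o(1).$$

*If $H\ge2h+w-1$, the left side is at most $-1$ for large $h$.*

*Proof.* Set $q(t)=h+t/2-g(t)$ for $t<H$, and $q(t)=-\infty$ otherwise. The passage time of $Y_t=B_t+t/2$ to a level $y>0$ has mean $2y$, variance $8y$ and density

$$f(y,t)=\frac{y}{\sqrt{2\pi t^3}}\exp\Big[-\frac{(y-t/2)^2}{2t}\Big].$$

Let $M_t$ be the running maximum of $Y$, last attained at time $\rho_t\le t$. If $t<\Theta$, then $M_t\le h+q(\rho_t)$. The passage times form a pure-jump subordinator with mean $2$ per unit level. The compensation formula [10] therefore gives, for $F\ge0$,

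$$\Big\langle\int_0^\infty F(M_t,\rho_t)\,dt\Big\rangle=2\int_0^\infty\!\!\int_0^\infty F(y,t)f(y,t)\,dy\,dt.$$

Consequently,

$$\tfrac12\langle\Theta\rangle-h\le\int_0^\infty A(t)\,dt,\qquad A(t)=\int_0^\infty\big[\mathbf 1_{y\le h+q(t)}-\mathbf 1_{y\le h}\big]f(y,t)\,dy. \tag{7}$$

For $t>2h+w$ we have $A\le0$. The times $t<2h-w$ contribute at most

$$\langle(M_{2h-w}-h)^+\rangle\le\Big\langle\big(\max_{t\le2h}B_t-w/2\big)^+\Big\rangle=o(1).$$

So only the window $|t-2h|\le w$ matters.

For the lower wall, let $M$ be the overall maximum of $-B_t-t/2$, attained at time $\rho$. Williams' decomposition [11] states that $M$ is exponential with mean $1$ and that, given $M=y$, the path up to $\rho$ is a Brownian motion with drift $+1/2$ run until it hits $y$. Thus $(M,\rho)$ has density $e^{-y}f(y,t)$, with the same $f$ as before.

Given $M$, the process $-B$ has drift $1$ before $\rho$. The event that $B_t\ge-w$ for some $t\in[t_0,\rho]$ therefore has conditional probability at most $e^{w-t_0/2}$. Off this event, $\rho<H$ implies $\rho<\zeta$. Moreover $-g(\rho)-B_\rho=M-h+q(\rho)$. Restricting to $|M-h|\le K$, and noting that $Ke^{K+w-t_0/2}\to0$, we find

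$$e^h\langle\Gamma\rangle\ge\int_{|t-2h|\le w}D(t)\,dt-o(1), \tag{8}$$

where

$$D(t)=\int_{-K}^Ke^{-z}\min\{2K,(z+q(t))^+\}\,f(h+z,t)\,dz.$$

In the window, $f(h+z,t)=(1+o(1))f(h,t)$ uniformly for $|z|\le K$, and $e^{-\ln^2h}\le f(h,t)\le1$. There are three cases.

(i) If $q<-2$, then $A\le-f(h,t)$ and $D\ge0$.

(ii) If $-2\le q\le K$, then $A=(1+o(1))\,q\,f(h,t)$ and $D=(1+o(1))\,e^qf(h,t)$. Since $|q|=O(e^q)$ in this range,

$$A-\gamma D\le\big[q-(1-o(1))e^q\big]f(h,t)\le-(1-o(1))f(h,t).$$

(iii) If $q>K$, then $D\ge(1-o(1))e^Kf(h,t)$, because $D$ increases with $q$. On the other hand, $A\le\int_0^\infty f(y,t)\,dy=\langle Y_t^+\rangle/t\le1$. Hence $A-\gamma D\le-e^{K/2}$.

In every case $A-\gamma D\le-(1-o(1))f(h,t)$. By Chebyshev's inequality the window carries a fraction $1-o(1)$ of the density $f(h,\cdot)$. Equations (7) and (8) give the first claim.

If $H\ge2h+w-1$, then $q\ge w/8>K$ on $[2h+w/2,\,2h+w-1)$. Case (iii) applies on that whole interval, and $e^{K/2}\gg h$ gives the second claim. ∎

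To return to the lattice we use a standard coupling. Put $\Delta=L^{4/5}$.

**Lemma 2.** *For any schedule and any $\bar n$ with $v_{\bar n}\le L^2$, the walk can be coupled with a standard Brownian motion $b$ so that the event*

$$\mathcal E=\{|W_n-b(t)|\le\Delta\ \text{ for all }n\le\bar n\text{ and }v_n\le t\le v_n+1\}$$

*has probability at least $1-e^{-L^{1/3}}$ for large $L$.*

*Proof.* Skorokhod's embedding gives $W_n=b(t_n)$. The increments $t_n-t_{n-1}$ are independent exit times from intervals of length $2$, with means $1-u_n^2$. The mean exit time from any point of such an interval is at most $1$, so Kac's moment formula bounds their $k$th moments by $k!\,(1-u_n^2)$.

Bernstein's maximal inequality then gives $\max_n|t_n-v_n|\le L^{6/5}$ outside an event of probability $2e^{-cL^{2/5}}$. The oscillation of $b$ over subintervals of $[0,3L^2]$ of length $2L^{6/5}$ is at most $\Delta$ outside an event of probability $CLe^{-cL^{2/5}}$. ∎

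The next estimate is the heart of the lower bound. It says that a gap can be prolonged beyond about $T$ only at a definite price in idle steps.

**Lemma 3.** *There is a number $\Omega=(1+o(1))Le^h/(\sigma^2h)$ such that, for every initial state, schedule and $N$,*

$$\langle\tau\wedge N\rangle\le T\Big[1-\frac{1-o(1)}{h}\Big]+\Omega\,\langle J_{\tau\wedge N}\rangle.$$

*Proof.* We measure time by accumulated variance and length in units of $a=(L+2\Delta)/2h$. Note that $\Delta=o(a)$. Put

$$R_n=\big\langle v_{\tau\wedge n}-2ae^hJ_{\tau\wedge n}\big\rangle,$$

and let $G$ be the maximum of $R_n$ over all initial states, schedules and $n\le N$. It is attained, by compactness. We claim that

$$G\le a^2[2h-2+o(1)]. \tag{9}$$

We may assume $G\ge a^2h$. Fix a maximizer, with horizon $n_*$. Put $S_n=P(\tau>n)$ for $n<n_*$, and $S_{n_*}=0$. The Markov property gives $G\le R_n+S_nG$, so

$$0\le(1-S_n)G\le R_n\le v_n. \tag{10}$$

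Let $n_1$ be the first $n$ for which $S_n\le h^{-2}$ or $v_n\ge a^2(2h+w-1)$, and put $H=v_{n_1}/a^2$. Then $H\le2h+w$, and Eq. (10) gives $H\ge h/2$. Let $n_0$ be the first $n$ with $v_n\ge a^2t_0$. Then $n_0<n_1$, and Eq. (10) gives

$$P(\tau>n_0)\ge\gamma\equiv1-(t_0+1)/h.$$

Apply Lemma 2 with $\bar n=n_1$. Set $B_t=b(a^2t)/a$, and set $g(t)=(m_n+\Delta)/a$ for $v_n\le a^2t<v_{n+1}$, $n<n_1$. For such $t$ and $n$, on $\mathcal E$,

$$X_n\le a\,[g(t)+B_t]\le X_n+2\Delta. \tag{11}$$

For $n<n_1$ we have

$$h^{-2}<P(X_n\le L)\le P\big(m_n+b(v_n)\le L+\Delta\big)+P(\mathcal E^c).$$

Since $v_n\le3ha^2$, the Gaussian tail bound forces

$$m_n\le L+\Delta+aw/8\qquad(n<n_1). \tag{12}$$

Thus $g\le2h+w/8$, as Lemma 1 requires. Because $X_n\le L$ for $n<\tau$, Eq. (11) also gives $v_{\tau\wedge n_1}\le a^2\Theta$ on $\mathcal E$.

To bound the number of idle steps from below, put

$$\nu=n_1\wedge\min\{n\ge n_0:W_n>-aw/2\},\qquad\Gamma'=\min\Big\{2Ka,\ \max_{n<\nu}(-X_n)^+\Big\}.$$

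On $\{\tau>n_0\}$ we have $J_{\tau\wedge n_1}\ge\Gamma'$. If $\tau\ge\nu$, this follows from Eq. (4). If $n_0<\tau<\nu$, then $\ell_{\tau-1}=L$, and Eqs. (4) and (12) give

$$J_{\tau-1}=L-X_{\tau-1}\ge3aw/8-\Delta\ge2Ka.$$

Both $\Gamma'$ and the indicator of $\{\tau>n_0\}$ are decreasing functions of the independent variables $\xi_j$. By Harris' inequality [12] such functions are nonnegatively correlated, so

$$\langle J_{\tau\wedge n_1}\rangle\ge\gamma\langle\Gamma'\rangle.$$

On $\mathcal E$ we also have $\Gamma'\ge a\Gamma$. Indeed, let $t<\zeta$ and $v_n\le a^2t<v_{n+1}$. Then $W_j\le-aw+\Delta\le-aw/2$ for $n_0\le j\le n$, so $n<\nu$ and Eq. (11) applies.

Since $he^hP(\mathcal E^c)\to0$, these estimates combine to give

$$R_{n_1}\le a^2\big[\langle\Theta\rangle-2\gamma e^h\langle\Gamma\rangle+o(1)\big].$$

The left side is nonnegative, so the second part of Lemma 1 shows that $H<2h+w-1$. Hence $S_{n_1}\le h^{-2}$. Equation (10) and the first part of Lemma 1 now prove Eq. (9).

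It remains to convert variance into time. For any schedule, optional stopping and Eq. (4) give

$$\langle m_{\tau\wedge N}\rangle=\langle X_{\tau\wedge N}\rangle\in[-\langle J_{\tau\wedge N}\rangle,\,L+1].$$

By Eq. (2), therefore,

$$\langle v_{\tau\wedge N}\rangle\ge\sigma^2\langle\tau\wedge N\rangle-(L+1)-\langle J_{\tau\wedge N}\rangle.$$

We have $2ha^2=\sigma^2T[1+o(1/h)]$ and $L=o(T/h)$. The lemma follows with $\Omega=(2ae^h+1)/\sigma^2$. ∎

*Proof of Theorem 1.* Every gap but the first starts from a full buffer. Allow it $L$ steps, use Eq. (5), and apply Lemma 3 to what remains. Conditionally on the past, the expected length of the gap minus $\Omega$ times its expected number of idle steps is then at most

$$L+(\kappa^{-1}+e^{-cL})\,T\Big[1-\frac{1-o(1)}h\Big]=\frac T\kappa\Big[1-\frac{1-o(1)}h\Big].$$

Summing over the gaps gives

$$N\le T+\frac T\kappa\Big[1-\frac{1-o(1)}h\Big]\langle\mathcal L_N\rangle+\Omega\langle\mathcal I_N\rangle.$$

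Divide by $N$ and use $r\le\kappa/T$. The result is $\Omega s\ge(1-o(1))/h$, which is the claim. ∎

*Proof of Theorem 3.* Fix $\eta\in(0,\varepsilon)$ and put $n=\lceil(1+\eta)T\rceil$. We first show that every schedule satisfies

$$P(\tau>n)\le\frac1h+\frac{8e^h}{\eta L}\,\langle J_{\tau\wedge n}\rangle. \tag{13}$$

Suppose that $P(\tau>n)>1/h$. Then $P(X_n\le L)>1/h$, and Hoeffding's inequality gives $m_n\le(1+o(1))L$. We claim that $P(X_n\le-\eta L/8)\ge e^{-h}$.

If $m_n\le-2L$, this follows from Chebyshev's inequality. Otherwise Eq. (2) gives $v_n\ge(1+\eta-o(1))L^2/2h$. Lemma 2 then bounds the probability from below by

$$\exp\Big[-(1+o(1))\frac{(1+\eta/8)^2}{1+\eta}\,h\Big]-e^{-L^{1/3}}\ge e^{-h}.$$

By Eq. (4) and Harris' inequality, $\langle J_{\tau\wedge n}\rangle\ge P(\tau>n)\langle(-X_n)^+\rangle$. This proves Eq. (13).

Let $\tau_i$ be the lengths of the gaps in the first $N$ steps. Apply Lemma 3 after step $n$ of each gap and use Eq. (13). This gives

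$$\limsup_{N\to\infty}\frac1N\Big\langle\sum_i(\tau_i-n)^+\Big\rangle\le\frac{Tr}{h}+\Big(\Omega+\frac{8Te^h}{\eta L}\Big)s=O(1/h). \tag{14}$$

So gaps longer than $(1+\varepsilon)T$ occupy a vanishing fraction of time. The same is true of gaps of length at most $L$, since $rL\to0$.

Let $\mathcal N$ count the gaps longer than $L$, and let $\mathcal N'$ count those among them that are shorter than $(1-\varepsilon)T$. Then

$$N\le L(\mathcal L_N+1)+n\mathcal N-\varepsilon T\mathcal N'+\sum_i(\tau_i-n)^+.$$

By Eq. (5), $\limsup_N n\langle\mathcal N\rangle/N\le1+\eta+o(1)$. With Eq. (14) this gives $\limsup_N T\langle\mathcal N'\rangle/N\le\eta/\varepsilon+o(1)$. Since $\eta$ is arbitrary, the theorem follows. ∎

We add a word on the scope of these results. They concern a single sender who knows the capacity and the critical rate, and who learns of losses immediately. Delayed signals and competing senders are not covered. The restriction $h\le L^{1/6}$ comes from our error estimates and is not claimed to be sharp.

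The factor $1/2$ is singled out among sawtooth protocols, but we do not claim that the optimal protocol is unique. What is halved here is the queue, whereas the algorithm of Ref. [1] halves a transmission window. In the present model the factor arises because the idle exponent is proportional to the product of the safety margin $\theta L$ and the refilling distance $(1-\theta)L$.

In conclusion, the losses of a random-walk buffer carry enough information to reduce the combined rate of losses and idle steps from order $1/L$ to order $L^{-2}\ln L$, and no further. The asymptotic optimum, Eq. (3), is reached by halving the queue and refilling it linearly. Any protocol that performs as well must spend almost all of its time in nearly equal loss-free gaps, in contrast with the scale-free loss statistics of the uncontrolled critical node.
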